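# Noise-Free Barcodes of Scalar Fields over Point Cloud Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the barcode of a function is estimated from a point cloud, how many of the computed bars are false? We study this question for the estimator of Chazal, Guibas, Oudot and Skraba, which uses two nested Rips filtrations of scales $\delta$ and $2\delta$. For a Morse function and a random sample of a closed manifold, we prove an all-or-nothing law. There is a scale $\delta^*$, computable from the distances alone, such that with high probability the output is at infinite bottleneck distance from the truth for $\delta\le\delta^*$, and has neither a false nor a missing bar for any $\delta$ between $\delta^*$ and a fixed constant. No short bars need to be discarded. For worst-case $\varepsilon$-samples and every Morse function, we determine within a factor of $20$ the ratio $\delta/\varepsilon$ that guarantees such an output. A single Rips filtration does not have this property.

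**Key-words:** Persistent homology, Image persistence, Vietoris–Rips complexes, Morse theory, Random sampling

## 1 Introduction

Imagine weather stations scattered over a planet, each reporting the air pressure and its distances to the other stations. We would like to count the highs, lows and cols of the pressure field. In general, we have a function $f$ on an unknown manifold $\mathbb X$, observed on a finite set $L$, and we want the barcode of $f$.

Chazal, Guibas, Oudot and Skraba [9] filter the Rips complexes $R_\delta(L)\subseteq R_{2\delta}(L)$ by the observed values and return the barcode of the image of one in the other. If $f$ is $c$-Lipschitz and $L$ is dense enough, the bottleneck error is at most $2c\delta$. Such a bound allows any number of false short bars, so one normally deletes all bars below a chosen threshold.

We ask whether there is anything to delete. Call the output *exact* if all its bars, however short, are in bijection with those of $f$, with close endpoints. Each of the two filtrations does produce false bars (Proposition 5.2). Nevertheless, for a Morse function on a closed $m$-manifold, we prove the following at small scales.

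- For a random sample, with high probability, the output is exact **if and only if** it contains a bar in degree $m$. This holds at all small scales simultaneously (Theorem 3.1), and it yields an algorithm with neither a scale parameter nor a threshold (Section 4).
- For an arbitrary $\varepsilon$-sample, the output is exact when $\delta\ge10\sqrt\kappa\,\varepsilon$, and it can fail to be exact at any ratio $\delta/\varepsilon<\frac12\sqrt\kappa$ (Theorem 3.2 and Proposition 5.1). Here $\kappa$ is a ratio of extreme Hessian eigenvalues.

Two comparisons drive the proofs. Near a saddle or maximum with lowest Hessian eigenvalue $\lambda_1$, averaging over a simplex of $R_\delta$ raises $f$ by at most about $\frac14|\lambda_1|\delta^2$, whereas a step of length $\delta$ can lower it by about $\frac12|\lambda_1|\delta^2$. This leaves room to insert, between the two filtrations and with no shift of levels, a function having the same critical points as $f$. Second, away from the critical points this insertion can only be obstructed by a hole in the sample of about half the volume of a $\delta$-ball. A round hole of about a third of that volume already destroys the bar in degree $m$. So false bars disappear before that bar appears.

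**Related work.** The estimator of [9] has been extended to outliers [6], and to vector-valued functions with a statistical choice of $\delta$ [2]. Oudot and Waas [18] proved that a single Rips filtration also approximates the barcode. These results are interleavings, which give the right number of bars only after thresholding. To our knowledge, no earlier result excludes false bars from the raw output.

Other discretizations are known to retain their noise. Fine polyhedral approximations of a surface have clusters of spurious critical points [13]. Čech diagrams of random samples converge in the $p$-Wasserstein distance only for $p>m$ [3]; that paper also obtains quadratic error bounds for large-scale features. Smooth estimators that converge in $C^2$ do preserve critical points [8], but they use coordinates, which are unavailable here.

Using a top-dimensional class in a Rips pair to certify coverage is due to de Silva and Ghrist [12]; see also [7]. Gardner and Sheehy [14] proposed combining this test with scalar field analysis. The relation between coverage and the homology of random Čech complexes is studied in [5]. Among our tools, the barycenter map on Rips complexes follows [1, 18], the variance estimate is the one behind Jung's theorem, and the proof of Lemma 3.7 uses the classical argument that maps of degree one are onto in homology.

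## 2 Background

Homology has coefficients in $\mathbb Z/2$.

### 2.1 Morse functions and samples

Throughout, $\mathbb X$ is a closed connected smooth Riemannian manifold of dimension $m\ge2$, with geodesic distance $d$ and open balls $B(x,r)$. The volume of the Euclidean unit $m$-ball is $\omega$. A finite set $L\subset\mathbb X$ is an *$\varepsilon$-sample* if it meets every open ball of radius $\varepsilon$. The simplices of $R_r(L)$ are the nonempty subsets of $L$ of diameter less than $r$. We identify complexes with their realizations.

Let $f:\mathbb X\to\mathbb R$ be a smooth Morse function, and put $F_\alpha=\{f\le\alpha\}$. Its Hessian $H_x$ has eigenvalues $\lambda_1(x)\le\dots\le\lambda_m(x)$. With $p$ ranging over the critical points, set
$$\Lambda=\max_{x\in\mathbb X}\|H_x\|,\qquad \mu_p=|\lambda_1(p)|,\qquad \mu=\min_p\mu_p,\qquad \kappa=\max_p\frac{\lambda_m(p)}{\mu_p}.$$
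Since $f$ has a minimum, $\kappa\ge1$. Maxima and intermediate eigenvalues do not affect $\kappa$.

On a small ball of radius $r$, the map $\exp_x$ distorts distances and volumes by a factor $1+O(r^2)$, and
$$f(\exp_xv)=f(x)+\langle\nabla f(x),v\rangle+\tfrac12H_x(v,v)+O(|v|^3).\tag{1}$$
For every $v$, we also have
$$f(\exp_xv)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac12\Lambda|v|^2.\tag{2}$$

### 2.2 Barcodes and the nested pair

The barcode of a Morse function consists of finitely many bars $[a,c)$, with $c\le\infty$. Each critical point of index $k$ contributes its value as exactly one endpoint, either a birth in degree $k$ or a death in degree $k-1$. There are no other finite endpoints (see [17, §2.3]).

We allow errors in the observed values $\tilde f:L\to\mathbb R$. They are *admissible at scale $\delta$* if $|\tilde f-f|\le10^{-3}\mu\delta^2$ on $L$. Put
$$L_\alpha=\{q\in L:\tilde f(q)\le\alpha\},\qquad L_\alpha^\delta=\bigcup_{q\in L_\alpha}B(q,\delta),$$
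$$\Gamma^k_\alpha=\operatorname{im}\big(H_k(R_\delta(L_\alpha))\to H_k(R_{2\delta}(L_\alpha))\big).$$
The *output at scale $\delta$* is the collection of barcodes of the persistence modules $\Gamma^k$. We use three known results.

**Theorem 2.1** ([9, Theorem 3.1]). *Suppose that $L$ is an $\varepsilon$-sample, $\tilde f=f$, and $2\varepsilon\le\delta<\varrho/2$, where $\varrho$ is the strong convexity radius of $\mathbb X$. Then in each degree the output is within bottleneck distance $2\delta\max|\nabla f|$ of the barcode of $f$.*

**Theorem 2.2** (Stability [10]). *In each degree, the bottleneck distance between the barcodes of two Morse functions $f,g$ on $\mathbb X$ is at most $\|f-g\|_\infty$.*

**Theorem 2.3** ([4, Theorem 4.2]). *If $N$ is a submodule or a quotient of a pointwise finite-dimensional persistence module $M$, then there is an injection from the bars of $N$ to those of $M$ sending each bar to one that contains it.*

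### 2.3 Barycenters

For $r$ below a constant depending only on $\mathbb X$, the Riemannian center of mass [16] defines a continuous map $b:R_r(L)\to\mathbb X$. It fixes the vertices and is compatible with inclusions of complexes. If $t=\sum t_iq_i$ lies in the simplex $\sigma=\{q_0,\dots,q_k\}$ and $x=b(t)$, then the vectors $v_i=\exp_x^{-1}q_i$ satisfy
$$|v_i|<r,\qquad \sum_i t_iv_i=0.$$
(The inequality holds because the center of mass stays in the convex ball $B(q_i,r)\supseteq\sigma$.) Since $\sum_{i<j}t_it_j\le\frac k{2(k+1)}$, it follows that
$$\sum_it_i|v_i|^2=\sum_{i<j}t_it_j|v_i-v_j|^2\le\frac{k}{2(k+1)}\,r^2\,(1+O(r^2)).\tag{3}$$
Averaging (1) over the $v_i$ cancels the linear term, and (3) gives
$$f(x)\le\max_\sigma f+\tfrac14|\lambda_1(x)|\,r^2+O(r^3).\tag{4}$$

**Note on constants.** Implied constants depend only on $\mathbb X$ and $f$, and also on the density when the sample is random. In Section 3 we always assume $\delta\le\delta_0$. The constant $\delta_0=\delta_0(\mathbb X,f)>0$ will be decreased finitely many times.

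## 3 Structural properties

The output at scale $\delta$ is **exact** if, in every degree, there is a bijection between its bars and those of $f$ that moves each endpoint by at most
$$\tau=3\Lambda\delta^2.$$
No bar may be matched to the diagonal. Define
$$\delta^*=\inf\{\delta>0:\ H_m(R_\delta(L))\to H_m(R_{2\delta}(L))\text{ is nonzero}\}.$$
This number depends only on $m$ and the pairwise distances in $L$.

**Theorem 3.1.** *Let $L$ consist of $n$ independent points drawn from a continuous density $\rho$ on $\mathbb X$ with minimum $\rho_0>0$. Define $r_n$ by $n\rho_0\omega r_n^m=\frac52\log n$. There is $\gamma>0$ such that, with probability $1-O(n^{-\gamma})$, we have $r_n\le\delta^*<2r_n$, and the following holds for all $\delta\le\delta_0$ and all values admissible at scale $\delta$.*

1. *If $\delta\le\delta^*$, the output has no bar in degree $m$, so it is at infinite bottleneck distance from the barcode of $f$.*
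2. *If $\delta>\delta^*$, the output is exact.*

**Theorem 3.2.** *If $L$ is an $\varepsilon$-sample and $10\sqrt\kappa\,\varepsilon\le\delta\le\delta_0$, then the output is exact for all admissible values.*

Section 3.1 contains two topological preliminaries. Section 3.2 proves a deterministic criterion for exactness, and Section 3.3 deduces both theorems from it. The values $\tilde f$ are admissible throughout.

### 3.1 Preliminaries: offsets and the fundamental class

**Lemma 3.3.** *The map $b$ sends $R_\delta(L_\alpha)$ into $L_\alpha^\delta$. The morphism of persistence modules induced by inclusion factors as*
$$H_k(R_\delta(L_\alpha))\xrightarrow{\ b_*\ }H_k(L_\alpha^\delta)\longrightarrow H_k(R_{2\delta}(L_\alpha)).$$

**Proof.** For $x\in L_\alpha^\delta$, the set $N_\alpha(x)=L_\alpha\cap B(x,\delta)$ is a simplex of $R_{2\delta}(L_\alpha)$. Let $\nu_\alpha(x)$ be its point with barycentric coordinates proportional to $\delta-d(x,q)$. The map $\nu_\alpha$ is continuous. For $\alpha\le\beta$, both $\nu_\alpha(x)$ and $\nu_\beta(x)$ lie in the simplex $N_\beta(x)$. A linear homotopy therefore shows that the $\nu_\alpha$ induce a morphism of persistence modules.

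If $t$ lies in a simplex $\sigma$ of $R_\delta(L_\alpha)$, then $\sigma\subseteq B(b(t),\delta)$. So $b(t)\in L_\alpha^\delta$, and both $t$ and $\nu_\alpha(b(t))$ lie in $N_\alpha(b(t))$. Hence $\nu_\alpha\circ b$ is homotopic to the inclusion. ∎

**Lemma 3.4.** *The following are equivalent:*

- *(a) $\Gamma^m\neq0$;*
- *(b) some $z\in H_m(R_\delta(L))$ satisfies $b_*z=[\mathbb X]$;*
- *(c) $\delta>\delta^*$.*

**Proof.** Under (a), Lemma 3.3 shows that $b_*:H_m(R_\delta(L_\alpha))\to H_m(L_\alpha^\delta)$ is nonzero for some $\alpha$. Proper open subsets of $\mathbb X$ have trivial $H_m$ [15, Proposition 3.29]. So $L_\alpha^\delta=\mathbb X$, and (b) follows.

Under (b), the class $z$ survives in $R_{2\delta}(L)$, because $b$ extends to that complex. Thus the map in the definition of $\delta^*$ is nonzero. This in turn implies (a), by taking $\alpha$ large.

Finally, (b) is preserved when $\delta$ increases. It is also preserved when $\delta$ decreases slightly, since $R_\delta(L)$ is defined by finitely many strict inequalities. Hence (b) is equivalent to (c). ∎

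### 3.2 A criterion for exactness

Fix $\eta\in(0,\frac14)$, depending only on $m$, such that
$$\operatorname{vol}\{v\in\mathbb R^m:|v|<1-3\eta,\ v_1>4\eta\}\ge0.46\,\omega.\tag{5}$$
For a unit vector $u\in T_x\mathbb X$, define the *cap*
$$D_\delta(x,u)=\exp_x\{v:|v|<\delta,\ \langle v,u\rangle>\eta\delta\}.$$
It is almost a half-ball. Since $f$ is Morse, we can fix $A\ge1$ such that
$$|\nabla f(x)|\ge\frac{\Lambda}{\eta A}\,d(x,\operatorname{Crit}f)\qquad\text{for all }x\in\mathbb X.\tag{6}$$
Put $\theta=1/(10\sqrt\kappa)\le0.1$. We use a weak sampling condition everywhere, and a strong one near the critical points:

- **(S1)** $L$ meets every cap $D_\delta(x,u)$.
- **(S2)** $L$ meets $B(y,\theta\delta)$ whenever $d(y,\operatorname{Crit}f)\le(A+1)\delta$.

**Lemma 3.5.** *If (S1) and (S2) hold and $\delta>\delta^*$, then the output is exact.*

We first exclude false bars, then missing ones.

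**Lemma 3.6.** *Assume (S1) and (S2). In each degree, there is an injection $\iota$ from the bars of the output to those of $f$ such that $\iota(J)=[a,c)$ implies $J\subseteq[a-\tau,c+\tau)$.*

**Proof.** Fix a smooth function $\varphi$, independent of $\delta$, that equals $0.26\mu_p$ near each critical point $p$ and satisfies
$$\tfrac14|\lambda_1(x)|+10^{-3}\mu<\varphi(x)\le0.26\Lambda\qquad\text{on }\mathbb X.\tag{7}$$
A partition of unity provides one, since the constant $0.26\Lambda$ satisfies (7) everywhere and the constant $0.26\mu_p$ satisfies it near $p$. Set
$$g=f-\delta^2\varphi.$$
For small $\delta$, the function $g$ is Morse and has the same critical points as $f$. By Theorem 2.2, the bars of $f$ are then all matched to distinct bars of $g$, with endpoints moved by at most $\tau$. The two barcodes have the same number of finite endpoints, so this matching is a bijection.

Let $G_\alpha$ be the union of the connected components of $\{g\le\alpha\}$ that meet $L_\alpha$. These sets are nested, and their homology is a submodule of the persistent homology of $g$. We will prove that
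$$b(R_\delta(L_\alpha))\subseteq G_\alpha\subseteq L_\alpha^\delta\qquad\text{for every }\alpha.\tag{8}$$
By Lemma 3.3, this makes $\Gamma^k$ a quotient of a submodule of the persistent homology of $g$. Two applications of Theorem 2.3 then give the lemma.

*The first inclusion.* Let $\sigma$ be a simplex of $R_\delta(L_\alpha)$, and let $x\in b(\sigma)$. By (4),
$$g(x)\le\alpha+\big(10^{-3}\mu+\tfrac14|\lambda_1(x)|-\varphi(x)\big)\delta^2+O(\delta^3).$$
By (7) and compactness, this is at most $\alpha$ for small $\delta$. The set $b(\sigma)$ is connected and meets $L_\alpha$, so it lies in $G_\alpha$.

*The second inclusion.* Let $x\in G_\alpha$. We need a point $q\in L\cap B(x,\delta)$ with $\tilde f(q)\le\alpha$.

*Case 1: $d(x,\operatorname{Crit}f)\ge A\delta$.* By (6), $|\nabla f(x)|\ge\Lambda\delta/\eta$. Choose $q\in L$ in the cap at $x$ with direction $-\nabla f(x)/|\nabla f(x)|$. By (2), $f(q)\le f(x)-\frac12\Lambda\delta^2$. Hence $\tilde f(q)\le g(x)\le\alpha$.

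In the remaining cases, $d(x,p)<A\delta$ for a critical point $p$. Thus $g(x)=f(x)-0.26\mu_p\delta^2$.

*Case 2: $p$ is not a local minimum.* Here $\lambda_1(x)=-\mu_p+O(\delta)$ and $\lambda_m(x)\le\kappa\mu_p+O(\delta)$. Choose a unit eigenvector $e$ for $\lambda_1(x)$, and a unit vector $u\perp e$, such that $-\nabla f(x)$ is a nonnegative combination of $e$ and $u$. Put $v_0=0.88\delta e+\theta\delta u$.

By (S2), there is $q=\exp_xv\in L$ with $|v-v_0|\le\theta\delta+O(\delta^3)$. Since $\sqrt{0.88^2+0.1^2}+0.1<0.99$, we have $q\in B(x,\delta)$. Up to errors $O(\delta^3)$,
$$\langle v,e\rangle\ge0.78\delta,\qquad \langle v,u\rangle\ge0,\qquad |v-\langle v,e\rangle e|\le2\theta\delta.$$
Consequently $\langle\nabla f(x),v\rangle\le O(\delta^3)$, and
$$H_x(v,v)\le(-0.78^2+4\kappa\theta^2)\mu_p\delta^2+O(\delta^3)=-0.5684\,\mu_p\delta^2+O(\delta^3).$$
By (1), $f(q)\le f(x)-0.28\mu_p\delta^2$. Again $\tilde f(q)\le g(x)\le\alpha$.

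From now on $p$ is a local minimum. We use normal coordinates at $p$ and the norm $\|y\|=(H_p(y,y)/\mu_p)^{1/2}$. Then
$$|y|\le\|y\|\le\sqrt\kappa\,|y|,\qquad f(y)=f(p)+\tfrac12\mu_p\|y\|^2+O(|y|^3).$$

*Case 3: $0.88\delta\le|x|<A\delta$.* Let $y=(1-0.88\delta/|x|)\,x$, and choose $q\in L\cap B(y,\theta\delta)$. Then $d(x,q)<0.98\delta$, and
$$\|q\|\le\|y\|+0.1\delta+O(\delta^3)\le\|x\|-0.78\delta+O(\delta^3).$$
Hence $\|x\|^2-\|q\|^2\ge0.6\delta^2$, and $f(q)\le f(x)-0.28\mu_p\delta^2$. We conclude as in Case 2.

*Case 4: $|x|<0.88\delta$.* Fix a closed ball $V_p$ about $p$, independent of $\delta$, on which $f(y)\ge f(p)+0.49\mu_p|y|^2$. Let $q$ minimize $\tilde f$ on $L\cap V_p$. Comparing $q$ with a point of $L\cap B(p,\theta\delta)$ gives
$$f(q)\le f(p)+(0.005+0.002)\mu_p\delta^2+O(\delta^3).$$
Since $0.007/0.49<0.12^2$, we get $|q|<0.12\delta$, and so $d(x,q)<\delta$.

Consider the component of $x$ in $\{g\le\alpha\}$. If it lies in $V_p$, then $V_p$ meets $L_\alpha$, and $\tilde f(q)\le\alpha$ by minimality. Otherwise it meets $\partial V_p$, where $g-f(p)$ exceeds a positive constant. Since $\tilde f(q)=f(p)+O(\delta^2)$, we again have $\tilde f(q)\le\alpha$. This proves (8). ∎

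The next lemma needs no sampling hypothesis beyond $\delta>\delta^*$.

**Lemma 3.7.** *If $\delta>\delta^*$, then for all $k$ and all $\alpha\le\beta$,*
$$\operatorname{rank}(\Gamma^k_\alpha\to\Gamma^k_\beta)\ge\operatorname{rank}\big(H_k(F_{\alpha-\tau})\to H_k(F_{\beta+\tau})\big).$$

**Proof.** Consider the open set
$$U=\{y:f(y)+\delta|\nabla f(y)|+0.6\Lambda\delta^2<\alpha\}\subseteq F_{\beta+\tau},$$
and let $U'$ be its preimage under $b:R_\delta(L)\to\mathbb X$. By (2), every sample point within distance $\delta$ of $U$ belongs to $L_\alpha$. So $U'\subseteq R_\delta(L_\alpha)$. By (4) with $r=2\delta$, the map $b$ sends $R_{2\delta}(L_\beta)$ into $F_{\beta+\tau}$. We thus have maps
$$U'\hookrightarrow R_\delta(L_\alpha)\hookrightarrow R_{2\delta}(L_\beta)\xrightarrow{\ b\ }F_{\beta+\tau}.$$
In homology, the middle map has the same rank as $\Gamma^k_\alpha\to\Gamma^k_\beta$. It suffices to show that the image of the composite contains the image of $H_k(F_{\alpha-\tau})$.

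First, $b_*:H_k(U')\to H_k(U)$ is onto. By Poincaré duality [15, Theorem 3.35], every class in $H_k(U)$ has the form $[\mathbb X]_C\frown\xi$. Here $C\subseteq U$ is compact, $\xi\in H^{m-k}(U,U\setminus C)$, and $[\mathbb X]_C\in H_m(U,U\setminus C)$ is the restriction of the fundamental class. By excision, the class $z$ of Lemma 3.4 restricts to a class $z_C\in H_m(U',U'\setminus b^{-1}C)$, and $b_*z_C=[\mathbb X]_C$. Naturality of the cap product gives
$$b_*(z_C\frown b^*\xi)=[\mathbb X]_C\frown\xi.$$

Second, $F_{\alpha-\tau}$ can be deformed within itself into $U$. For $s\in[0,1]$, put $T_s(x)=\exp_x(-s\nabla f(x)/\Lambda)$, and write $w=|\nabla f(x)|$. By (2), $f(T_sx)\le f(x)-sw^2/(2\Lambda)$. Also $|\nabla f(T_1x)|\le2w$. So $y=T_1x$ satisfies
$$f(y)+\delta|\nabla f(y)|\le f(x)-\frac{w^2}{2\Lambda}+2\delta w\le f(x)+2\Lambda\delta^2.$$
If $x\in F_{\alpha-\tau}$, this gives $y\in U$. Every class coming from $F_{\alpha-\tau}$ therefore comes from $U$, and hence from $U'$. ∎

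**Proof of Lemma 3.5.** Take $\delta_0$ so small that distinct critical values of $f$ differ by more than $2\tau$. Fix a degree and a bar $I=[a,c)$ of $f$. Let $P$ be the collection of bars of $f$ containing $I$. Let $Q$ be the collection of output bars containing $[a+\tau,c-\tau)$. Repeated bars are treated as distinct.

Lemma 3.7, with $\alpha=a+\tau$ and $\beta$ increasing to $c-\tau$, gives $|Q|\ge|P|$. If $J\in Q$ and $\iota(J)=[a',c')$, then Lemma 3.6 gives $a'\le a+2\tau$ and $c'\ge c-2\tau$. By the choice of $\delta_0$, this forces $a'\le a$ and $c'\ge c$. Thus $\iota(Q)\subseteq P$, and counting shows that $\iota(Q)=P$.

In particular, $I=\iota(J)$ for some $J\in Q$, and
$$[a+\tau,c-\tau)\subseteq J\subseteq[a-\tau,c+\tau).$$
Since $I$ was arbitrary, $\iota$ is the required bijection. ∎

### 3.3 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.2.** Condition (S2) holds because $\varepsilon\le\theta\delta$. The cap $D_\delta(x,u)$ contains the ball of radius $\delta/10\ge\varepsilon$ about $\exp_x(\delta u/2)$, so (S1) holds. The function $f$ has an infinite bar in degree $m$. Theorem 2.1 and Lemma 3.4, applied with error-free values, therefore give $\delta>\delta^*$. Now apply Lemma 3.5. ∎

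**Proof of Theorem 3.1.** We establish three events. For the first two, we cover $[r_n,\delta_0]$ by the intervals $[s,2s]$ with $s=2^jr_n\le\delta_0$, $j\ge0$.

*(S1) holds for all $\delta\in[r_n,\delta_0]$.* Partition $\mathbb X$ into the Voronoi cells of a maximal $\eta s$-separated set. There are $O(s^{-m})$ cells, each of diameter at most $2\eta s$, and a ball of radius $5s$ meets $O(1)$ of them.

Given a cap $D_\delta(x,u)$ with $\delta\in[s,2s]$, let $W$ be the union of the cells that meet
$$\exp_x\{v:|v|<(1-3\eta)\delta,\ \langle v,u\rangle>4\eta\delta\}.$$
Then $W\subseteq D_\delta(x,u)$, and $\operatorname{vol}W\ge0.45\,\omega s^m$ by (5). Since $W$ is a union of cells and has diameter at most $4s$, only $O(s^{-m})=O(n)$ sets $W$ can occur. Each misses $L$ with probability at most
$$\exp(-0.45\,n\rho_0\omega s^m)=n^{-\frac98 2^{jm}}.$$
Summing over $W$ and $j$ bounds the probability of failure by $O(n^{-1/8})$.

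*(S2) holds for all $\delta\in[r_n,\delta_0]$.* Choose a $(\theta s/2)$-net with $O(1)$ points in the $2(A+1)s$-neighborhood of $\operatorname{Crit}f$. For $\delta\in[s,2s]$, each ball in (S2) contains a ball of radius $\theta s/2$ about a net point. Such a ball misses $L$ with probability at most $n^{-\gamma'2^{jm}}$, for some constant $\gamma'>0$. The total probability of failure is $O(n^{-\gamma'})$.

*We have $\delta^*\ge r_n$.* Define $R$ by $R^m=0.34\,r_n^m$. For $m\ge2$,
$$\Big(\frac{m}{2m+2}\Big)^{m/2}\le\frac13.$$
So by (3), for large $n$, the map $b$ sends every point of the $m$-skeleton of $R_{r_n}(L)$ to a point at distance less than $R$ from $L$. If some ball $B(x,R)$ misses $L$, then $b_*$ factors in degree $m$ through $H_m(\mathbb X\setminus\{x\})=0$. Lemma 3.4 then gives $\delta^*\ge r_n$.

The open set $\{\rho<1.01\rho_0\}$ contains $\Omega(n/\log n)$ disjoint balls of radius $R$. For large $n$, each has probability mass at most $0.9\log n/n$. The number $Y$ of these balls that miss $L$ thus satisfies $\mathbb EY=\Omega(n^{0.1}/\log n)$. The events that two disjoint balls miss $L$ are negatively correlated, because $(1-a-a')^n\le(1-a)^n(1-a')^n$. Hence $\operatorname{Var}Y\le\mathbb EY$, and Chebyshev's inequality gives $\mathbb P(Y=0)=O(n^{-0.1}\log n)$.

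Suppose now that all three events occur. By (S1) at scale $r_n$, the set $L$ is an $r_n$-sample. So $\delta^*<2r_n$, by Theorem 2.1 and Lemma 3.4. Assertion 1 follows from Lemma 3.4. If $\delta^*<\delta\le\delta_0$, then $\delta\ge r_n$, so (S1) and (S2) hold and Lemma 3.5 gives assertion 2. ∎

## 4 Algorithm

The input is the distance matrix of $L$, the values of $f$ on $L$, and the dimension $m$.

1. Scan the pairwise distances and their halves in increasing order. For each such number $s$, form the complexes $K\subseteq K'$ of subsets of diameter at most $s$ and at most $2s$. Stop as soon as $H_m(K)\to H_m(K')$ is nonzero. If this never happens, report failure.
2. Filter $K$ and $K'$ by the function values and return their image barcodes, computed as in [11].

**Theorem 4.1.** *For the random sample of Theorem 3.1, the following holds with probability $1-O(n^{-\gamma})$.*

- *In every degree, the algorithm returns exactly as many bars as $f$ has, with endpoints accurate within $12\Lambda r_n^2$. In particular, the error in every $p$-Wasserstein distance, $1\le p\le\infty$, is $O((\log n/n)^{2/m})$.*
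- *The number of critical points of $f$ of index $k$ equals the number of returned bars in degree $k$ plus the number of finite returned bars in degree $k-1$.*

**Proof.** The pair $(R_\delta(L),R_{2\delta}(L))$ changes only at the scanned values. So step 1 stops at $s=\delta^*$, and $(K,K')$ is this pair for all $\delta$ slightly larger than $\delta^*$. Apply Theorem 3.1 with such a $\delta<2r_n$, and use the description of endpoints in Section 2.2. ∎

The count of critical points uses only the order of the observed values. No Lipschitz constant or Hessian bound has to be supplied.

## 5 Examples & Discussion

In this section the observed values are error-free.

**The ratio $\delta/\varepsilon$.** Theorem 3.2 is sharp up to an absolute constant, for every Morse function and in every dimension.

**Proposition 5.1.** *Let $0<c<\frac12\sqrt\kappa$. For all sufficiently small $\varepsilon$, there is an $\varepsilon$-sample whose output at scale $\delta=c\varepsilon$ has more bars in degree $0$ than $f$ does.*

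**Proof.** Let $p$ be a critical point at which $\kappa$ is attained. Use normal coordinates at $p$ along eigenvectors $e_1,\dots,e_m$ for $\lambda_1(p),\dots,\lambda_m(p)$. Choose $c'$ with $2c/\sqrt\kappa<c'<1$, and put
$$S=\{y:|y|<3\delta,\ |y_m|<c'\varepsilon\}.$$
For small $\varepsilon$, every point of $\mathbb X$ is at distance less than $\varepsilon$ from $\mathbb X\setminus S$. By compactness, there is an $\varepsilon$-sample $L'$ disjoint from $S$.

If $p$ is not a local minimum, let $L=L'\cup\{p\}$. We have $H_p(y,y)\ge\mu_p(\kappa y_m^2-|y|^2)$. So $|y|<2\delta$ and $f(y)\le f(p)$ imply $\kappa y_m^2\le4\delta^2+O(\delta^3)$, and hence $y\in S$. Thus $p$ is isolated when it enters the filtration $R_{2\delta}(L_\alpha)$.

If $p$ is a local minimum, let $L=L'\cup\{q_+,q_-\}$, where $q_\pm=\pm\delta e_1$. These two points are not adjacent in $R_{2\delta}(L)$. We have $H_p(y,y)\ge\mu_p\kappa y_m^2$. So $|y|<3\delta$ and $f(y)\le\max f(q_\pm)$ imply $\kappa y_m^2\le\delta^2+O(\delta^3)$, and hence $y\in S$. Thus both $q_+$ and $q_-$ are isolated when they enter.

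For every local minimum $p'\ne p$, the lowest sample points in a small fixed neighborhood of $p'$ lie within $O(\varepsilon)$ of $p'$, so they also create a new component. In both cases, more components are created than $f$ has local minima. Since $\Gamma^0_\alpha=H_0(R_{2\delta}(L_\alpha))$, the claim follows. ∎

When $\kappa>16$, the condition $\delta\ge2\varepsilon$ of [9] therefore does not ensure exactness. Random samples escape this obstruction because their largest holes are unlikely to fall near one of the finitely many critical points.

**One filtration or two.** By [18], one Rips filtration suffices for approximation in the bottleneck distance. It does not suffice for exactness, however slowly the scale tends to zero.

**Proposition 5.2.** *Let $\mathbb X=\mathbb R^2/\mathbb Z^2$, and let $f$ be a Morse function equal to $x^2-y^2$ near the origin. Let $L$ consist of $n$ independent uniform points, and suppose that $\delta\to0$ and $n\delta^2\to\infty$. For every $N\ge1$, with probability bounded away from zero for large $n$, the filtration $\{R_\delta(L_\alpha)\}$ has at least $N$ bars in degree $1$ of length less than $\delta^2$.*

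**Proof.** Measure lengths in units of $\delta$ and values in units of $\delta^2$. Put $h=(n\delta^2)^{-2/3}$, $s=\frac12-h$ and $\alpha=-s^2$. Near the origin, $F_\alpha$ consists of the two sheets $\pm y\ge\sqrt{s^2+x^2}$. Call an edge between the two sheets a *bridge*.

On each side, use coordinates $(\xi,\zeta)$ given by $(x,|y|)=(\sqrt h\,\xi,\ s+h\zeta)$. In these coordinates the sample has intensity one. A point lies in $F_\alpha$ exactly when
$$\xi^2\le2s\zeta+h\zeta^2.$$
Two such points on opposite sides form a bridge exactly when
$$(\xi-\xi')^2+2(\zeta+\zeta'-2)+h(\zeta+\zeta'-2)^2<0.$$
In particular, all endpoints of bridges lie in the two copies of $W=[-2,2]\times[0,2]$.

For $0\le i\le N$, put $z_i=\big(\frac i{2N},\,1-\frac1{32N^2}\big)$. Consider the event that each copy of $W$ contains exactly $N+1$ sample points, one in a small fixed disk about each $z_i$. By the Poisson limit theorem, its probability tends to a positive number. With probability tending to one, there is also a sample point $o$ within distance $1/10$ of the origin. Assume both events, and call the points in the two copies $q_i$ and $q_i'$.

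At $h=0$, each $z_i$ satisfies the first inequality strictly. The left side of the second is negative for $(z_i,z_i)$, and positive for $(z_i,z_j)$ with $i\ne j$. So for small disks and large $n$, the bridges at level $\alpha$ are exactly the disjoint edges $q_iq_i'$. A triangle containing a bridge would contain a second bridge sharing a vertex with it. Hence no bridge lies in a triangle, and the indicator of each bridge is a cocycle.

Evaluating these cocycles shows that the $N$ cycles $q_0q_0'q_i'q_i$, $1\le i\le N$, are independent in homology. It also shows that no nonzero combination of them comes from level $-1/4$, where there are no bridges. At level $1/100$, the vertex $o$ is present and cones them all off. At least $N$ bars are therefore contained in $[-1/4,1/100]$. ∎

The proposition applies equally with $2\delta$ in place of $\delta$. So in the regime of Theorem 3.1, each member of the nested pair has false bars with probability bounded away from zero, while their image has none with probability tending to one.

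## Final remarks

The second Rips scale was introduced in [9] to make an approximation argument work. For Morse functions, it also removes all the topological noise caused by sampling.

Our results have limits. The scale $\delta_0$ depends on $f$, as it must, since a function can have features smaller than the gaps in the sample. The tolerated error in the values is of order $\mu\delta^2$, so thresholding remains useful for noisier measurements. We have also assumed exact geodesic distances and a manifold without boundary. In the presence of a boundary, the relative class used in [12] is the natural replacement for the bar in degree $m$, and we do not know whether it satisfies the same all-or-nothing law.

## References

[1] M. Adamaszek, H. Adams, and F. Frick. Metric reconstruction via optimal transport. *SIAM J. Appl. Algebra Geom.*, 2(4), 2018.

[2] E. André, J. Li, D. Loiseaux, and S. Oudot. Estimating the persistent homology of $\mathbb R^n$-valued functions using function-geometric multifiltrations. arXiv:2412.04162.

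[3] C. Arnal, D. Cohen-Steiner, and V. Divol. Wasserstein convergence of Čech persistence diagrams for samplings of submanifolds. arXiv:2406.14919.

[4] U. Bauer and M. Lesnick. Induced matchings and the algebraic stability of persistence barcodes. *J. Comput. Geom.*, 6(2):162–191, 2015.

[5] O. Bobrowski. Homological connectivity in random Čech complexes. arXiv:1906.04861.

[6] M. Buchet, F. Chazal, T. K. Dey, F. Fan, S. Y. Oudot, and Y. Wang. Topological analysis of scalar fields with outliers. arXiv:1412.1680.

[7] N. J. Cavanna, K. P. Gardner, and D. R. Sheehy. When and why the topological coverage criterion works. In *Proc. ACM-SIAM Sympos. Discrete Algorithms*, 2017.

[8] F. Chazal, B. T. Fasy, F. Lecci, B. Michel, A. Rinaldo, and L. Wasserman. Robust topological inference: distance to a measure and kernel distance. arXiv:1412.7197.

[9] F. Chazal, L. J. Guibas, S. Y. Oudot, and P. Skraba. Analysis of scalar fields over point cloud data. Research Report 6576, INRIA, 2008.

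[10] D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.*, 37:103–120, 2007.

[11] D. Cohen-Steiner, H. Edelsbrunner, J. Harer, and D. Morozov. Persistent homology for kernels, images, and cokernels. In *Proc. ACM-SIAM Sympos. Discrete Algorithms*, 2009.

[12] V. de Silva and R. Ghrist. Coverage in sensor networks via persistent homology. *Algebr. Geom. Topol.*, 7:339–358, 2007.

[13] G. Domokos, Z. Lángi, and T. Szabó. On the equilibria of finely discretized curves and surfaces. arXiv:1106.0626.

[14] K. P. Gardner and D. R. Sheehy. From coverage testing to topological scalar field analysis. Manuscript (cited from memory).

[15] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[16] H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 30:509–541, 1977.

[17] J. Leygonie, S. Oudot, and U. Tillmann. A framework for differential calculus on persistence barcodes. arXiv:1910.00960.

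[18] S. Oudot and L. Waas. Function-Rips complexes in persistent homotopy theory: stability and persistent Latschev theorems. arXiv:2603.23460.
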